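# The Number of Outliers that Breaks the kNN M-Regression Estimator with Quasi-associated Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many outliers the k nearest neighbor (kNN) M-estimator can absorb when the regressor is a Gaussian curve with covariance eigenvalues $c_0j^{-\alpha}(1+O(1/j))$, $\alpha>1$. The score is bounded, continuous and strictly increasing, and the kernel is bounded above and below on the window. The curves may be independent, or quasi-associated with exponentially decaying covariances.

Let $k/n\to0$ and $\ell=\log(n/k)$. If $k\exp(\beta\ell+z\sigma\sqrt\ell)$ observations may be replaced, the largest probability of breakdown at a new curve tends to $\Phi(z)$, where $\Phi$ is the standard normal distribution function. The constants $\beta<1$ and $\sigma$ are explicit, and $\beta=64/(9\pi^2)$ for Brownian motion. The limit is unchanged if all smaller numbers of neighbors must break down too. If only responses may be altered, the critical exponent is larger, and equals $4(\sqrt3-1)/3$ for Brownian motion. Without the eigenvalue condition, any diverging multiple of $k$ replacements suffices for some Gaussian law.

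**Keywords:** kNN method; Functional data; Quasi-associated data; M-regression; Breakdown point; Quantization

**MSC 2020 No.:** 62G35, 62G08, 62R10, 60G15

## 1. Introduction

A bounded score is used in regression so that a few bad observations cannot carry the fit away. The idea goes back to Huber (1964). It was adapted to local smoothing by Boente and Fraiman (1989), among others, and to functional regressors by Azzedine et al. (2008). Functional kNN smoothing was developed by Burba et al. (2009) and, uniformly in the number of neighbors, by Kara et al. (2017).

Bellatrach et al. (2022) combine the two methods for data that are quasi-associated in the sense of Bulinski and Suquet (2001) and Douge (2010). In their simulation, the kNN M-estimator is the only one of four methods that withstands the outliers. They conclude that the number of outliers does not affect it. We ask how far this conclusion can be turned into a theorem.

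At a single point, $k$ outliers always suffice to break the estimator. The question for prediction is how many are needed to break it at a typical new curve. In $\mathbb R^d$, the centers whose ball of mass $p$ contains a given point have measure $O(p)$ (Györfi et al. (2002), Lemma 6.2). This suggests that a positive fraction of the sample is needed. Rates under contamination in finite dimension are given by Du et al. (2018) and Zhao and Wan (2023).

Infinite dimension is known to be different. Preiss (1981) constructed a Gaussian measure that violates the density theorem, and Cérou and Guyader (2006) drew the consequences for kNN; see also Györfi et al. (2026). The preprint arXiv:2612.15441 finds, when a spectral condition fails, sets of small Gaussian measure that nearly fill arbitrarily small balls around almost every center. A related effect in high dimension is the hubness of Radovanović et al. (2010). To our knowledge, none of these works determines the number of outliers that breaks the estimator.

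Our objective is to find this number for Gaussian curves with eigenvalues $c_0j^{-\alpha}(1+O(1/j))$, under the hypotheses of Section 3. It is $k(n/k)^{\beta+o(1)}$ with $\beta<1$, a vanishing fraction of the sample, and the transition has a Gaussian profile. Resistance is proved against an adversary who sees the whole sample. The matching attack uses fixed curves and defeats every number of neighbors up to $k$ at once.

The methods come from source coding.

- The exponent $\beta$ is the ratio of two known constants: that of optimal functional quantization (Luschgy and Pagès (2004)) and that of small balls with random centers (Dereich (2003); see also Dereich and Lifshits (2005)).
- The second-order analysis follows the approach of Kontoyiannis (2000) and Kostina and Verdú (2012), and uses an inequality of Csiszár (1974).
- The law of a typical neighbor is the analogue of the law of a matching codeword in Kontoyiannis and Zamir (2006).

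Our problem differs from theirs in three ways. The admissible distortion is the kNN radius, whose fluctuations enter $\sigma$. The adversary deletes observations as well as inserting them. Finally, all numbers of neighbors up to $k$ are treated together.

Section 2 defines the estimator and its breakdown, and Section 3 lists the hypotheses. The theorems and their proofs are in Section 4, and examples are in Section 5.

## 2. The functional M-estimator and its contamination

Let $(A_i,B_i)_{i\le n}$ take values in $\mathcal G\times\mathbb R$, where $\mathcal G$ is an infinite-dimensional separable real Hilbert space. Every $A_i$ has law $\mu$, and nothing is assumed about the responses.

Let $E_k(a)$ be the $k$th smallest of the distances $\|a-A_i\|$. The estimator $\hat\vartheta_k(a)$ is the zero in $\phi$ of
$$\sum_{i=1}^nL\Big(\frac{\|a-A_i\|}{E_k(a)}\Big)\rho(B_i-\phi).\tag{1}$$
Its *window* is the closed ball with center $a$ and radius $E_k(a)$, which contains at least $k$ observations. We ignore the finitely many $a$ that are sample curves.

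### 2.1. Breakdown at a new curve

We use replacement breakdown, as in Donoho and Huber (1983). A *contamination of size $m$* is a set $O$ of at most $m$ indices together with new curves $A_i'$, $i\in O$. Both may depend on the whole sample. The pairs with $i\in O$ are replaced by $(A_i',B_i')$ and are called outliers. The other pairs are called clean.

The estimator *breaks down at $a$* if $|\hat\vartheta_k(a)|$, computed from the contaminated sample, is an unbounded function of $(B_i')_{i\in O}$. Put
$$\mathcal B_n(m)=\sup\ \mu\{a:\ \hat\vartheta_k\text{ breaks down at }a\},$$
where the supremum is over all contaminations of size $m$. We also use two smaller quantities:

- $\mathcal B_n^{\rm all}(m)$ is defined with $\min_{1\le k'\le k}|\hat\vartheta_{k'}(a)|$ in place of $|\hat\vartheta_k(a)|$.
- $\mathcal B_n^{\rm resp}(m)$ is defined with the restriction $A_i'=A_i$, so that only responses are altered.

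## 3. Hypotheses and notations

The letters $c$ and $C$ denote positive constants that may change from line to line.

**(H1)** The law $\mu$ is centered Gaussian. Its covariance has an orthonormal eigenbasis $(e_j)$ with positive eigenvalues $\lambda_j=c_0j^{-\alpha}(1+O(1/j))$, where $\alpha>1$.

**(H2)** For every bounded Lipschitz $f:\mathcal G\to\mathbb R$ and all $i\ne j$,
$$|\operatorname{Cov}(f(A_i),f(A_j))|\le C\operatorname{Lip}(f)^2e^{-c|i-j|}.$$

**(H3)** The kernel is measurable and $c_L\mathbb 1_{[0,1]}\le L\le C_L\mathbb 1_{[0,1]}$ with $c_L>0$. The score $\rho$ is bounded, continuous and strictly increasing, and $\rho(0)=0$.

**(H4)** The integers $k=k_n\ge1$ satisfy $k/n\to0$.

**Remark 3.1.** Hypothesis (H2) follows from quasi-association with exponentially decaying coefficients, which is (H7) in Bellatrach et al. (2022). Indeed, apply the defining covariance inequality to $f$ composed with finite-dimensional projections, and pass to the limit. It also holds for independent or finitely dependent sequences with a Gaussian marginal. Those authors put the support of $L$ in $(0,1/2)$. We use $[0,1]$, so that all $k$ neighbors receive weight.

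Put $\omega=(\pi/\alpha)/\sin(\pi/\alpha)$ and
$$\beta=\Big(\frac{\alpha^2}{(\alpha^2-1)\omega}\Big)^{\alpha/(\alpha-1)},\qquad 
\gamma=\frac{\alpha^2}{\alpha^2-1}\Big(2\cos\frac{\pi}{3\alpha}-1\Big),$$
$$\sigma^2=\frac{\alpha}{(\alpha^2-1)\omega}\int_0^\infty\Big(\min(\beta x^{-\alpha},1)-\frac{\beta}{1+x^\alpha}\Big)^2dx>0.$$
Euler's products for the sine and cosine, with the identity $2\cos y-1=\cos(3y/2)/\cos(y/2)$, give
$$\beta=\prod_{j\ge2}\Big(1-\frac1{j^2\alpha^2}\Big)^{\alpha/(\alpha-1)},\qquad 
\gamma=\prod_{j\ge5,\ \gcd(j,6)=1}\Big(1-\frac1{j^2\alpha^2}\Big).$$
Therefore
$$0<\beta<\gamma<1.\tag{2}$$

The following objects depend on a large real parameter $\ell$, equal to $\log(n/k)$ unless stated otherwise:
$$N=\frac{2\alpha\ell}{(\alpha^2-1)\omega},\quad t=\frac{N^\alpha}{c_0},\quad u_j=t\lambda_j,\quad w_j=\beta u_j,\quad v_j=\frac{u_j}{(1+u_j)^2}.$$
For $a\in\mathcal G$, write $\xi_j=\langle a,e_j\rangle/\sqrt{\lambda_j}$. Under $\mu$ these are independent standard normal variables. Put $D(a,x)=t\|a-x\|^2/2$ and
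$$F(a)=\frac12\sum_j\Big(\log(1+u_j)+\frac{u_j\xi_j^2}{1+u_j}\Big),\qquad 
F^*(a)=\frac12\sum_j\big(\log^+w_j+\min(w_j,1)\xi_j^2\big).$$
Let $\mu^*$ be the centered Gaussian law with independent coordinates of variances $(w_j-1)_+/(\beta t)$. The outlying curves will be drawn from it. One-dimensional Gaussian integrals give
$$\int e^{-D(a,x)}\mu(dx)=e^{-F(a)},\qquad\int e^{-\beta D(a,x)}\mu^*(dx)=e^{-F^*(a)}.\tag{3}$$

Finally, for real $y$, put
$$W_y(a)=\{x:\ D(a,x)\le F(a)-\ell+y\},\qquad J(a)=F^*(a)-\beta(F(a)-\ell).$$
The set $W_y(a)$ is a closed ball centered at $a$, possibly empty. By (3) and Markov's inequality,
$$\mu(W_y(a))\le e^{y-\ell}.\tag{4}$$
In the proofs, $W_0(a)$ approximates the window at $a$, and $ke^{J(a)}$ is the budget at which $a$ becomes vulnerable.

## 4. Results

### 4.1. Arbitrary outliers

**Theorem 4.1.** *Assume (H1)–(H4). Let $z\in\mathbb R$, and let the integers $m=m_n$ satisfy*
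$$\log(m/k)=\beta\ell+z\sigma\sqrt\ell+o(\sqrt\ell),\qquad\ell=\log(n/k).$$
*Then $\mathcal B_n(m)$ and $\mathcal B_n^{\rm all}(m)$ both converge in probability to $\Phi(z)$.*

By monotonicity in $m$, for fixed $\delta>0$ the limit is $0$ when $m\le k(n/k)^{\beta-\delta}$ and $1$ when $m\ge k(n/k)^{\beta+\delta}$. The statement for $\mathcal B_n^{\rm all}$ shows that no rule selecting the number of neighbors in $\{1,\dots,k\}$, locally or globally, can avoid the breakdown.

**Proof:** Since $\mathcal B_n^{\rm all}\le\mathcal B_n$, it suffices to let $\varepsilon\downarrow0$ in the next two propositions. The lemmas they use are proved afterwards. ∎

**Proposition 4.1.** *Under the conditions of Theorem 4.1, for every $\varepsilon>0$,*
$$\mathcal B_n(m)\le\Phi(z+2\varepsilon/\sigma)+o_P(1).$$

**Proof:** Put $b=\varepsilon\sqrt\ell$, and take $\eta$ from Lemma 4.1. Given a contamination, consider three properties of a curve $a$:

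1. $W_b(a)$ contains at least $2k$ of the original curves.
2. At most $\eta k$ of these have their index in $O$.
3. $W_b(a)$ contains at most $\eta k$ of the new curves.

The first two leave at least $k$ clean observations in $W_b(a)$, so the contaminated window lies in $W_b(a)$. By the third, the proportion of outliers in the window is at most $\eta$. Lemma 4.1 then excludes breakdown at $a$.

Property 1 fails on a set of measure $o_P(1)$, by Lemma 4.5. So does property 2, uniformly in $O$, by (2), Lemma 4.6(b) and Markov's inequality.

Let $\Gamma=\{J\ge\log(m/k)+2b\}$. By Lemma 4.4, every curve $x$ satisfies
$$\mu\{a\in\Gamma:\ x\in W_b(a)\}\le(k/m)e^{-2b+\beta b}\le(k/m)e^{-b}.$$
Summing over the new curves shows that property 3 fails on a subset of $\Gamma$ of measure at most $e^{-b}/\eta$. Hence $\mathcal B_n(m)\le\mu(\Gamma^c)+o_P(1)$. By Lemma 4.2(b), $\mu(\Gamma^c)\to\Phi(z+2\varepsilon/\sigma)$. ∎

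**Proposition 4.2.** *Under the conditions of Theorem 4.1, for every $\varepsilon>0$,*
$$\mathcal B_n^{\rm all}(m)\ge\Phi(z-5\varepsilon/\sigma)-\varepsilon-o_P(1).$$
*This bound is achieved by contaminations that do not depend on the sample.*

**Proof:** Put $b=\varepsilon\sqrt\ell$ and $\delta=(1-\beta)/8$. Let $\Delta_0=0$ and $\Delta_i=b(1+\delta)^{i-1}$ for $i\ge1$. Then
$$\Delta_{i+1}\le(1+\delta)\Delta_i+b,\qquad\sum_{i\ge0}e^{-\delta\Delta_i}=1+o(1).$$
At level $i$ we choose $M_i$ curves and insert $k_i$ copies of each, where
$$k_i=\lfloor ke^{-\Delta_i}\rfloor,\qquad M_i=\lfloor(m/k)e^{(1-\delta)\Delta_i-b}\rfloor.$$
For large $n$ we have $\sum_iM_ik_i\le m\le n$. The copies replace the first observations of the sample.

*Step 1: choice of the curves.* For each level we define a law $\mu_i^*$ and closed balls $U_i(a)$, centered at $a$, such that
$$\mu(U_i(a))\le\exp\{-\ell-(1+2\delta)\Delta_i-2b\}.\tag{5}$$
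Let $i_0$ be a large fixed integer.

For $i\le i_0$, take $\mu_i^*=\mu^*$ and $U_i=W_y$ with $y=-(1+2\delta)\Delta_i-2b$. Then (5) is (4). Suppose that $J(a)\le\log(m/k)-5b$. Outside a set of measure $o(1)$, Lemma 4.3(a) gives
$$\log\big(2M_i\mu_i^*(U_i(a))\big)\ge\log(m/k)-J(a)-4b+(1-\beta-3\delta)\Delta_i\ge b.$$

For $i>i_0$, let $\mu_i^*$ and $U_i$ be the objects $\mu^*$ and $W_{\delta\Delta_i}$ built with the parameter
$$\ell_i=\ell+(1+3\delta)\Delta_i+2b.$$
Again (5) is (4). Outside a set of measure $C\ell_i/\Delta_i^2$, Lemma 4.3(b) gives
$$\log\big(4M_i\mu_i^*(U_i(a))\big)\ge\big[\log(m/k)-\beta\ell-3b\big]+(1-\beta-6\delta)\Delta_i.$$
The bracket is $O(\sqrt\ell)$ and $1-\beta-6\delta=2\delta$. So the right side exceeds $\delta\Delta_i$ when $i_0$ is large. The exceptional sets have total measure at most $C\ell/\Delta_{i_0}^2+C/\Delta_{i_0}$, which is below $\varepsilon$ when $i_0$ and $n$ are large.

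Now draw the $M_i$ curves of level $i$ independently from $\mu_i^*$. They all miss $U_i(a)$ with probability at most $\exp\{-M_i\mu_i^*(U_i(a))\}$. For the curves $a$ retained above, the sum of these probabilities over $i$ is $o(1)$, uniformly in $a$. By Fubini's theorem and Lemma 4.2(b), there is a deterministic choice of the curves for which
$$\Gamma'=\{a:\ \text{for every }i,\ U_i(a)\text{ contains a curve of level }i\}$$
has measure at least $\Phi(z-5\varepsilon/\sigma)-\varepsilon-o(1)$.

*Step 2: breakdown.* Call $a$ *crowded* if some $U_i(a)$ contains more than $\eta ke^{-\Delta_{i+1}}$ original curves. By (5) and Markov's inequality, the crowded set has expected measure at most
$$\eta^{-1}\sum_ie^{-\delta\Delta_i-b}=o(1).$$

Let $a\in\Gamma'$ be uncrowded, and let $1\le k'\le k$. Choose $i$ with $ke^{-\Delta_{i+1}}<k'\le ke^{-\Delta_i}$. The ball $U_i(a)$ contains at least $k_i\ge k'$ outliers, so it contains the window of $\hat\vartheta_{k'}(a)$. This window holds at least $k'$ observations, of which at most $\eta k'$ are clean.

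Give all the outliers a common response and let it tend to $+\infty$. By Lemma 4.1, all the estimates $\hat\vartheta_{k'}(a)$, $k'\le k$, tend to $+\infty$. ∎

**Lemma 4.1.** *Under (H3), there is $\eta\in(0,1/2)$ with the following properties. If the proportion of outliers in the window at $a$ is at most $\eta$, there is no breakdown at $a$. If it is at least $1-\eta$ and the outliers have a common response tending to $+\infty$, the estimate tends to $+\infty$.*

**Proof:** The sum (1) is continuous and strictly decreasing in $\phi$, and it changes sign, so its zero exists and is unique. Let $\rho_-$ and $\rho_+$ be the smaller and the larger of $|\rho(\pm\infty)|$. Choose $\eta$ with
$$\eta C_L\rho_+<(1-\eta)c_L\rho_-.$$
Consider a group that makes up a proportion at least $1-\eta$ of the window. When $\phi$ is far enough above or below all its responses, this group determines the sign of (1), whatever the other responses are. The zero therefore lies within a fixed distance of the range of the group's responses. This gives both assertions. ∎

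**Lemma 4.2.** *Under (H1), the following hold as $\ell\to\infty$, with moments taken under $\mu$.*

*(a) We have $\mathbb EF=O(\ell)$, $\operatorname{Var}F=O(\ell)$ and*
$$\mathbb E(F-\ell)=\frac12\sum_j\Big(\frac{u_j}{1+u_j}+v_j\Big)+O(\log\ell),\qquad 
\beta\,\mathbb E(F-\ell)=\frac12\sum_j\min(w_j,1)+O(\log\ell).$$

*(b) We have $\mathbb E(J-\beta\ell)^2=O(\ell)$, and $(J-\beta\ell)/(\sigma\sqrt\ell)$ converges in law to $\mathcal N(0,1)$.*

*(c) We have $-\frac12\sum_j(\log(1-v_j)+v_j)=(1-\gamma)\ell+O(\log\ell)$.*

**Proof:** Let $g$ be Lipschitz on $[0,\infty)$, with $g(0)=0$ and $|ug'(u)|\le C\min(u,1)$ almost everywhere. For $x\in[j,j+1]$, (H1) gives $|\log u_j-\alpha\log(N/x)|\le C/j$. Hence
$$|g(u_j)-g((N/x)^\alpha)|\le Cj^{-1}\min((N/j)^\alpha,1).$$
These errors sum to $O(\log N)$, and $\int_0^1|g((N/x)^\alpha)|dx=O(\log N)$. Thus
$$\sum_jg(u_j)=N\,I[g]+O(\log N),\qquad I[g]=\int_0^\infty g(x^{-\alpha})\,dx.\tag{6}$$

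The integrals we need are
$$I\Big[\frac u{1+u}\Big]=\omega,\qquad I\Big[\frac u{(1+u)^2}\Big]=\frac\omega\alpha,\qquad I[\log(1+\tau u)]=\alpha\omega\tau^{1/\alpha}\quad(\operatorname{Re}\tau>0),$$
$$I[\min(\beta u,1)]=\frac{\alpha\beta^{1/\alpha}}{\alpha-1},\qquad I[\log^+(\beta u)]=\alpha\beta^{1/\alpha}.$$
The first is Euler's integral. The next two follow by integration by parts, scaling and analytic continuation, and the last two are elementary.

Since $\ell=N\omega(\alpha-1/\alpha)/2$, we obtain
$$\mathbb E(F-\ell)=\tfrac12N\omega(1+1/\alpha)+O(\log N).$$
The definition of $\beta$ is equivalent to $\beta\omega(1+1/\alpha)=\alpha\beta^{1/\alpha}/(\alpha-1)$. Also $\operatorname{Var}F=\frac12\sum_ju_j^2/(1+u_j)^2$. With (6), this proves (a).

By (a) and (6),
$$\mathbb EJ=\tfrac12\sum_j\log^+w_j+O(\log\ell)=\tfrac12N\alpha\beta^{1/\alpha}+O(\log\ell)=\beta\ell+O(\log\ell).$$
Moreover,
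$$J-\mathbb EJ=\frac12\sum_j\Big(\min(\beta u_j,1)-\frac{\beta u_j}{1+u_j}\Big)(\xi_j^2-1).$$
The coefficients are bounded, and (6) shows that the variance is $\sigma^2\ell+O(\log\ell)$. Lyapunov's theorem gives (b).

For (c), apply (6) to the factorization
$$1-\frac u{(1+u)^2}=\frac{(1+e^{i\pi/3}u)(1+e^{-i\pi/3}u)}{(1+u)^2}.$$
Up to $O(\log N)$, the quantity in (c) equals $\frac12N\omega\big(2\alpha-2\alpha\cos\frac\pi{3\alpha}-\frac1\alpha\big)=(1-\gamma)\ell$. ∎

**Lemma 4.3.** *Assume (H1).*

*(a) Fix $y_0\in\mathbb R$ and $\varepsilon>0$, and let $y=y_0\sqrt\ell$. Outside a set of curves $a$ whose measure tends to zero as $\ell\to\infty$,*
$$\mu(W_y(a))\ge e^{y-\ell-\varepsilon\sqrt\ell},\qquad\mu^*(W_y(a))\ge e^{\beta y-J(a)-\varepsilon\sqrt\ell}.$$

*(b) For all large $\ell$ and all $y>0$, we have $\mu^*(W_y(a))\ge\frac12e^{-\beta\ell-2y}$ outside a set of measure at most $C\ell/y^2$.*

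**Proof:** Let $(P,\kappa,F_P)$ be either $(\mu,1,F)$ or $(\mu^*,\beta,F^*)$. By (3),
$$Q_a(dx)=e^{F_P(a)-\kappa D(a,x)}P(dx)$$
is a probability measure. Completing the square shows that, under $Q_a$, the variable $\kappa D(a,\cdot)$ has the law of
$$\tfrac12\sum_j(r_j\xi_j+s_j\zeta_j)^2,$$
where the $\zeta_j$ are independent standard normal variables. In the two cases, respectively,
$$(r_j^2,s_j^2)=\Big(v_j,\frac{u_j}{1+u_j}\Big),\qquad (r_j^2,s_j^2)=\big(\min(w_j,w_j^{-1}),\,(1-w_j^{-1})_+\big).$$
In both, $r_j^2+s_j^2\le C\min(u_j,1)$ and $\sum_js_j^4\ge c\ell$.

Put $T=\kappa(D(a,\cdot)-F(a)+\ell)$. It has three properties.

- Its $Q_a$-mean is $\frac12\sum_j(r_j^2\xi_j^2+s_j^2)-\kappa(F(a)-\ell)$. Under $\mu$, this has expectation $O(\log\ell)$ and variance $O(\ell)$, by Lemma 4.2(a).
- Its $Q_a$-variance is $\sum_j(s_j^4/2+r_j^2s_j^2\xi_j^2)$. This is at least $c\ell$ and has $\mu$-integral $O(\ell)$.
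- The third absolute central moments of its summands add up to at most $C\sum_j(s_j^6+|r_js_j\xi_j|^3)$, which has $\mu$-integral $O(\ell)$.

For $y'<y$, the definition of $Q_a$ gives
$$P(W_y(a))\ge e^{-F_P(a)+\kappa(F(a)-\ell+y')}\,Q_a(\kappa y'\le T\le\kappa y).\tag{7}$$
The exponent is $y'-\ell$ in the first case and $\beta y'-J(a)$ in the second.

For (a), take $y'=y-\varepsilon\sqrt\ell/2$. Outside a set of arbitrarily small measure, $T$ has mean $O(\sqrt\ell)$, variance of exact order $\ell$, and third-moment sum $O(\ell)$. The Berry–Esseen theorem then bounds the probability in (7) below by a positive constant. This constant eventually exceeds $e^{-\varepsilon\sqrt\ell/2}$.

For (b), take $y'=-y$. Since $\iint T^2dQ_a\,\mu(da)=O(\ell)$, the probability in (7) is at least $1/2$ outside a set of measure $C\ell/y^2$. By Lemma 4.2(b), $J\le\beta\ell+y$ outside another such set. ∎

**Lemma 4.4.** *Under (H1), for every $x\in\mathcal G$ and every real $y$,*
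$$\int e^{J(a)}\,\mathbb 1\{x\in W_y(a)\}\,\mu(da)\le e^{\beta y}.$$

**Proof:** If $x\in W_y(a)$, then $J(a)-\beta y\le F^*(a)-\beta D(a,x)$. It therefore suffices to show that
$$\int e^{F^*(a)-\beta D(a,x)}\mu(da)\le1.$$
This is the Gaussian case of Csiszár's inequality, and we check it one coordinate at a time. Write $a_j$ and $x_j$ for the coordinates in the basis $(e_j)$. If $w_j\ge1$, the $j$th factor integrates to
$$\sqrt{\beta t/(2\pi)}\int e^{-\beta t(a_j-x_j)^2/2}da_j=1.$$
If $w_j<1$, it integrates to
$$\mathbb E\,e^{\beta t(a_jx_j-x_j^2/2)}=e^{\beta t(w_j-1)x_j^2/2}\le1.$$
Fatou's lemma handles the infinite product. ∎

**Lemma 4.5.** *Assume (H1), (H2) and (H4). Fix $\varepsilon>0$ and let $b=\varepsilon\sqrt\ell$. The set of $a$ for which $W_b(a)$ contains fewer than $2k$ original curves has expected measure $o(1)$.*

**Proof:** Put
$$f(x)=\min\{1,(F(a)-\ell+b-D(a,x))_+\},\qquad p=\int f\,d\mu.$$
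For large $n$, $\mathbb 1_{W_{b/2}(a)}\le f\le\mathbb 1_{W_b(a)}$. By Lemmas 4.2(a) and 4.3(a), outside a set of measure $o(1)$ we have $F(a)\le C\ell$ and $np\ge ke^{b/4}\ge4k$. For such $a$,
$$\operatorname{Lip}(f)^2\le2t(F(a)+b)\le C(\log n)^{\alpha+1},\qquad p\ge1/n.$$

Bound the covariance of $f(A_i)$ and $f(A_j)$ by $p$ at lags up to a large multiple of $\log n$, and by (H2) at the other lags. This gives $\operatorname{Var}\sum_if(A_i)\le Cnp\log n$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_if(A_i)<2k\Big)\le\frac{C\log n}{ke^{b/4}}.$$
When $k\ge\log n$, this is at most $Ce^{-b/4}$. When $k<\log n$, we have $\ell\ge\frac12\log n$, and it again tends to zero. ∎

**Lemma 4.6.** *Assume (H1) and (H4). Fix $\varepsilon,\delta>0$, let $b=\varepsilon\sqrt\ell$, and put*
$$G(x)=\log\int e^{F(a)-D(a,x)}\mu(da),\qquad R=\{x:\ |G(x)-(1-\gamma)\ell|\le\delta\ell\}.$$

*(a) We have $n\mu(R)\le ke^{(\gamma+\delta)\ell}$ and*
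$$\mathbb E\int\#\{i:\ A_i\in W_b(a)\setminus R\}\,\mu(da)=o(k).$$

*(b) If $m\le ke^{(\gamma-2\delta)\ell}$, then*
$$\mathbb E\max_{|O|\le m}\int\#\{i\in O:\ A_i\in W_b(a)\}\,\mu(da)=o(k).$$

**Proof:** Draw $a$ from $\mu$, and then $x$ from the measure $Q_a$ of the first case in Lemma 4.3. The law of $x$ is $\nu=e^G\mu$. It is centered Gaussian, with independent coordinates of variances
$$\lambda_j\Big(\frac{u_j^2}{(1+u_j)^2}+\frac1{1+u_j}\Big)=\lambda_j(1-v_j).$$
Hence, under $\nu$, the log-density $G$ has the law of $-\frac12\sum_j(\log(1-v_j)+v_j\zeta_j^2)$. Its mean is given by Lemma 4.2(c). Since $v_j\le1/4$ and $\sum_jv_j^2=O(\ell)$, Bernstein's inequality for weighted chi-square sums gives $\nu(R^c)\le2e^{-c\ell}$.

The bound on $\mu(R)$ follows from $\int e^Gd\mu=1$. By Markov's inequality,
$$\mu\{a:\ x\in W_b(a)\}\le e^{G(x)+b-\ell}.\tag{8}$$
The expectation in (a) is therefore at most $ne^{b-\ell}\nu(R^c)\le2ke^{b-c\ell}=o(k)$.

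In (b), the curves outside $R$ contribute $o(k)$ by (a). By (8), any $m$ curves in $R$ contribute at most $me^{b-(\gamma-\delta)\ell}\le ke^{b-\delta\ell}=o(k)$. ∎

### 4.2. Outliers in the response only

**Theorem 4.2.** *Assume (H1)–(H4) and fix $\delta>0$. Then, in probability,*
$$\mathcal B_n^{\rm resp}(m)\to0\quad\text{if }m\le k(n/k)^{\gamma-2\delta},\qquad 
\mathcal B_n^{\rm resp}(m)\to1\quad\text{if }m\ge k(n/k)^{\gamma+2\delta}.$$

**Proof:** Take $b=\sqrt\ell$. The contamination does not move the windows. By Lemma 4.5, the window at $a$ lies in $W_b(a)$ outside a set of measure $o_P(1)$.

In the first case, Lemma 4.6(b) shows that $W_b(a)$ contains at most $\eta k$ outliers outside a set of measure $o_P(1)$, uniformly in $O$.

In the second case, take $O=\{i:A_i\in R\}$. By Lemma 4.6(a), $\mathbb E|O|=o(m)$, so $|O|\le m$ with probability tending to one. The same lemma shows that $W_b(a)$ contains at most $\eta k$ clean observations outside a set of measure $o_P(1)$.

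Lemma 4.1 concludes in both cases. ∎

### 4.3. General Gaussian regressors

**Theorem 4.3.** *Assume (H3) and (H4).*

*(a) Let $m_n\le n$ and $m_n/k_n\to\infty$. There is a centered Gaussian law $\mu$, depending on these sequences, such that $\mathcal B_n^{\rm all}(m_n)\to1$ in probability for every sequence $(A_i)$ with marginal $\mu$.*

*(b) If $m_n=O(k_n)$, then $\mathcal B_n(m_n)\to0$ in probability for every centered Gaussian law with nonzero covariance and every sequence satisfying (H2).*

**Proof:** (a) We split $\mathcal G$ into orthogonal blocks of dimensions $d_1\le d_2\le\cdots$, and give each coordinate of block $p$ the variance $1/(p(p+1)d_p)$. Let $\Pi_p$ be the projection on the first $p$ blocks, and let $X\sim\mu$ be independent of the sample.

The dimensions are chosen inductively, starting from $d_1=1$ and $n_0=0$. Given $d_1,\dots,d_p$:

- choose a finite set $\mathcal C_p$ in the range of $\Pi_p$ with $\mathbb E\operatorname{dist}^2(\Pi_pX,\mathcal C_p)\le p^{-2}$;
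- choose $n_p>n_{p-1}$ such that $m_n/k_n\ge|\mathcal C_p|$ for all $n\ge n_p$;
- put $d_{p+1}=\max(d_p,n_p^2)$.

For $n_p\le n<n_{p+1}$, insert $k$ copies of each point of $\mathcal C_p$. The variable $\|X-\Pi_pX\|^2$ has mean $1/(p+1)$ and variance $O(p^{-3})$. Hence $p\operatorname{dist}^2(X,\mathcal C_p)\to1$ in probability.

On the other hand, $\|(I-\Pi_{p+1})(X-A_i)\|^2$ has mean $2/(p+2)$ and variance at most $8/(p^2d_{p+2})\le8/(pn)^2$. Chebyshev's inequality and a union bound give, for large $p$,
$$\mathbb P\Big(\min_{i\le n}\|X-A_i\|^2\le\frac3{2p}\Big)\le\frac Cn.$$
So, with probability tending to one, the windows at $X$ for all $k'\le k$ contain only outliers. Lemma 4.1 applies.

(b) Fix $r>0$. For almost every $a$, the ball of radius $r/2$ around $a$ has positive mass. Apply (H2) and Chebyshev's inequality to a Lipschitz cutoff. With probability tending to one, the ball of radius $r$ contains at least $k+m=o(n)$ original curves, and hence contains the contaminated window.

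Every ball of radius $r$ has measure at most $Cr$, because one coordinate has a bounded density. So the set of $a$ with more than $\eta k$ new curves within distance $r$ has measure at most $Cmr/(\eta k)$. Apply Lemma 4.1 and let $r\downarrow0$. ∎

## 5. Examples

Table 1 evaluates the formulas of Section 3. The case $\alpha=2$ includes Brownian motion and the Brownian bridge in $L^2[0,1]$, for which $\sigma\approx0.293$.

**Table 1.** Critical exponents for the two kinds of outliers

| $\alpha$ | $\downarrow1$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\beta$ (curves and responses) | 0 | 0.412 | 0.721 | 0.897 | 0.947 |
| $\gamma$ (responses only) | 0.907 | 0.958 | 0.976 | 0.989 | 0.994 |

Bellatrach et al. (2022) simulate moving sums of independent curves and compare them through their first derivatives. Their curves depend on finitely many parameters and do not satisfy (H1), so our theorems do not contradict their numerical results.

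The same two devices can be applied to Gaussian curves. A moving sum of fixed length multiplies the eigenvalues by a constant and satisfies (H2), so it changes none of $\beta$, $\gamma$ and $\sigma$. The derivative semi-metric does matter. For the curve
$$A(s)=\sqrt2\sum_jj^{-2}\xi_j\sin(\pi js),\qquad s\in[0,1],$$
it changes $\alpha$ from $4$ to $2$, and so lowers $\beta$ from $0.947$ to $0.721$.

## 6. Conclusion

Under (H1)–(H4), the kNN M-estimator stays bounded at most new curves until about $k(n/k)^\beta$ observations are replaced. The transition follows a normal law on the scale $\sqrt{\log(n/k)}$ for $\log m$. If only responses are altered, the threshold is $k(n/k)^{\gamma+o(1)}$; for this case we have found the exponent but not the profile.

Both thresholds are $o(n)$, and neither depends on the score or the kernel allowed by (H3). The first cannot be raised by selecting the number of neighbors in $\{1,\dots,k\}$ from the data. Over all Gaussian laws, resistance can be guaranteed for $O(k)$ outliers and for no diverging multiple of $k$.
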